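# Inferring sparse random graphs from Potts models and colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples from a Markov random field are needed to recover its graph exactly when the graph is drawn from $\mathcal G(n,d/n)$. For the $q$-state Potts model, with any $q\ge2$ and at any positive temperature, we show that the answer is $\Theta(\log n)$ precisely up to the thermodynamic phase transition of the model. This is the ordering transition for the ferromagnet and the condensation transition for the anti-ferromagnet. Below it the graph can be recovered in time $O(n^2\log n)$. Above it, even $(\log n)^{1+c}$ samples are too few for any estimator.

For uniformly random proper $q$-colorings, we prove a sharp threshold at $2\log n/\log\frac q{q-1}$ samples for every average degree below condensation.

## 1 Introduction

### 1.1 Background

The model selection problem for Markov random fields (MRFs) asks for the graph of an MRF, given independent samples from it. On graphs of bounded degree, $\Theta(\log n)$ samples are necessary and sufficient under mild conditions [10]. In the worst case the constant is exponential in the maximum degree [20]. This dependence matters on the Erdős–Rényi graph $\mathcal G(n,d/n)$, whose maximum degree is of order $\log n/\log\log n$. There, general algorithms for soft-constraint models, such as that of Klivans and Meka [18], use $n^{O(1/\log\log n)}$ samples, while counting arguments give a lower bound of only $\Omega(\log n)$.

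Both orders occur. Anandkumar, Tan, Huang and Willsky [2] showed that $O(\log n)$ samples and polynomial time suffice for the Ising model under an assumption of correlation decay. Srivastava and Wang [21] showed that the sample complexity of the hard core model is $n^{\Theta(1/\log\log n)}$, and they contrasted hard and soft constraints on this basis. They proposed extending their results to random colorings, and they asked for an $n^{2+o(1)}$ time algorithm in the setting of [2].

These results leave open what decides whether a sparse random graph can be inferred from $O(\log n)$ samples. A link to phase transitions has long been suspected, since several simple algorithms fail once correlations become strong [5]. On bounded degree graphs, however, better algorithms succeed at every temperature [8], and the order of the sample complexity never changes.

### 1.2 Contributions

We answer this question for the Potts model. Let $d_c$ be the average degree at which the free energy on $\mathcal G(n,d/n)$ stops agreeing with the formula that holds on forests (see section 2.3).

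**Theorem 1.1 (Informal).** *Let $G$ be drawn from $\mathcal G(n,d/n)$, and consider the problem of recovering $G$ exactly, with probability $1-o(1)$, from samples of the $q$-state Potts model on $G$.*

1. *If $d<d_c$, the sample complexity is $\Theta(\log n)$, and time $O(n^2\log n)$ suffices. For proper colorings with $q\ge3$, the sample complexity is $(2+o(1))\log n/\log\frac q{q-1}$.*
2. *If $d>d_c$ and the model is anti-ferromagnetic at positive temperature, more than $(\log n)^{1+c}$ samples are needed, for some $c>0$.*
3. *If $d>d_c$ and the model is ferromagnetic, $n^{\Omega(1/\log\log n)}$ samples are needed for infinitely many $n$.*

Thus hard constraints are not what separates the two behaviors. Colorings are as easy as the high temperature Ising model, and the low temperature ferromagnet is as hard as the hard core model.

Part 1 reaches far beyond correlation decay. For colorings, Blanca, Chen, Štefankovič and Vigoda [7] showed that graphs of maximum degree less than $q$ can be inferred efficiently, and that identifiability fails in the worst case at maximum degree $q$. In comparison, $d_c=(2q-1)\log q-2\log2+o_q(1)$ [3]. This is within an additive constant of the degree at which colorings cease to exist. For the Ising model with edge correlation $\theta$, the condition of [2] is $d|\theta|<1$, whereas $d_c=\theta^{-2}$ for $\theta<0$. Part 1 also gives the running time asked for in [21], with the optimal order of samples.

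To our knowledge, the best earlier lower bound for the Potts model on $\mathcal G(n,d/n)$ was $\Omega(\log n)$ [2]. The stronger bounds of Tandon *et al.* [22] require polynomially large average degree. One case remains open: we do not prove part 2 at zero temperature, that is, for proper colorings with $d>d_c$.

The upper bounds rest on a uniform locality lemma. Below condensation, the spins near *most* vertices are known to behave as on a tree [11, 13]. Exact recovery fails if a single pair is misjudged, so we need such a statement for *all* small sets of vertices at once, including those of very high degree. The lower bounds follow [21] in looking for high degree vertices between which an edge would go unnoticed. The isolated stars used there do not help here, because their centers have uniform spins. We instead use vertices whose spins are determined by the global state of the sample.

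We prove part 1 in section 3, and parts 2 and 3 in section 4. The proofs of the two main lemmas are deferred to appendices A and B.

## 2 Preliminaries

We identify a graph with its edge set and write $p=d/n$. "With high probability" (w.h.p.) means with probability $1-o(1)$. The letters $c,C$ denote positive constants, independent of $n$, that may change from line to line. We use three standard properties (see [17] for the last two).

- **(P1)** Let $Y$ be a function of $O(n^2)$ independent indicators with means $O(1/n)$, and suppose that flipping one indicator changes $Y$ by $O(1)$. Then $\mathbf P[|Y-\mathbf EY|\ge t]\le2e^{-ct^2/n}$ for $0\le t\le n$. This follows from Freedman's martingale inequality.
- **(P2)** Fix $L$. W.h.p., $\mathcal G(n,d/n)$ has at most $\log n$ cycles of length at most $L$, every connected subgraph of diameter at most $L$ has at most one cycle, and the largest ball of radius $L$ has $o(\log n)$ vertices. The last claim holds because the size of $L$ generations of a Poisson branching process has all exponential moments.
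- **(P3)** For every $\varepsilon>0$ there is a $\gamma>0$ such that w.h.p. every set of $k\le\gamma n$ vertices spans at most $(1+\varepsilon)k$ edges.

### 2.1 The Potts model

Fix $q\ge2$ and $\theta\ge-1/(q-1)$ with $0<|\theta|<1$. The set of spins is $\mathbb Z_q$. With $\omega=e^{2\pi i/q}$, put
$$\chi(a,b)=q\mathbf 1[a=b]-1=\sum_{j\ne0}\omega^{j(a-b)},\qquad\psi=1+\theta\chi .$$
We abbreviate $\chi(\sigma_x,\sigma_y)$ to $\chi_{xy}$, and likewise for $\psi$. Writing $\operatorname{Av}$ for the uniform average, define
$$\psi_G(\sigma)=\prod_{xy\in G}\psi_{xy},\qquad Z(G)=\operatorname{Av}_\sigma\psi_G(\sigma).$$
The *Potts model* $\mu_G$ is the distribution proportional to $\psi_G$. We write $\langle\cdot\rangle_G$, or just $\langle\cdot\rangle$, for the expectation over one or several independent samples from it.

The model is *ferromagnetic* if $\theta>0$ and *anti-ferromagnetic* if $\theta<0$. It is *soft* if $\theta>-1/(q-1)$, and its inverse temperature $\beta$ is then given by $e^\beta=\psi(0,0)/\psi(0,1)$. The case $q=2$ is the Ising model. The case $\theta=-1/(q-1)$, $q\ge3$, is the uniform distribution on proper colorings. A graph with no proper coloring is counted as a failure of the estimator.

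**Observation 2.1.** *(a) Deleting a vertex of degree at most 1 changes neither $Z$ nor the law of the other spins.*

*(b) Consider a path of length $t$ whose inner vertices have degree 2. Averaging over the inner spins replaces it by the factor $1+\theta^t\chi$ on its ends.*

*(c) Suppose that each component of $T$ has at most one cycle and meets a set $D$. Repeatedly delete vertices of degree at most 1 outside $D$. The remaining edges split into at most $3|D|$ paths, possibly closed, whose inner vertices have degree 2 and lie outside $D$.*

Parts (a) and (b) follow from the Fourier expansion of $\chi$. In (c), the remaining graph has average degree at most 2, so at most $2|D|$ of its vertices have degree 3 or more. We cut it at these vertices and at $D$. Since no component has two cycles, the number of paths is at most the number of vertices at which we cut.

For $\theta>0$ we also use the random cluster representation [16]. Let $F$ contain each edge of $G$ independently with probability $\theta$. Let $\operatorname{cyc}(F)$ be its cycle rank, that is, the number of its edges outside a spanning forest. Expanding $\psi=(1-\theta)+\theta q\mathbf 1[a=b]$ gives
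$$Z(G)=\mathbf E_F\,q^{\operatorname{cyc}(F)}.\tag{1}$$
In particular, $Z\ge1$ and $Z$ is increasing in $G$. Let $\phi_G$ be the law of $F$ reweighted by $q^{\operatorname{cyc}(F)}$. Giving independent uniform spins to the components of $F\sim\phi_G$ produces a sample from $\mu_G$. If $G_0\subseteq G$, then $\phi_G$ stochastically dominates the measure that uses $\phi_{G_0}$ on $G_0$ and keeps every other edge independently with probability $\theta$.

### 2.2 Overlaps

For configurations $\sigma^1,\dots,\sigma^k$ and $j\in\mathbb Z_q^k$, let
$$R_j=\frac1n\sum_x\omega^{j_1\sigma^1_x+\dots+j_k\sigma^k_x},\qquad Q(\sigma^1,\dots,\sigma^k)=\sum_{j\ne0}|R_j|^2 .$$
Then $Q(\sigma)=n^{-2}\sum_{x,y}\chi_{xy}(\sigma)$ and $Q(\sigma,\tau)=Q(\sigma)+Q(\tau)+B(\sigma,\tau)$, where
$$B(\sigma,\tau)=\sum_{j_1,j_2\ne0}|R_{(j_1,j_2)}|^2=\frac1{n^2}\sum_{x,y}\chi_{xy}(\sigma)\chi_{xy}(\tau)\in[0,q^2].$$

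**Observation 2.2.** *Fix $G$, a function $f$ with $|f|\le1$, and nonzero $j_1,\dots,j_m$. For independent uniform vertices $x_1,\dots,x_m$,*
$$\mathbf E\,\Big|\Big\langle f(\sigma)\prod_i\omega^{j_i\sigma_{x_i}}\Big\rangle\Big|^2=\Big\langle f(\sigma)\overline{f(\tau)}\prod_iR_{(j_i,-j_i)}\Big\rangle\le\big\langle\min(1,B)^{m/2}\big\rangle .$$

### 2.3 The threshold

Every forest has $Z=1$. We define
$$d_c=d_c(q,\theta)=\sup\Big\{d:\ \tfrac1n\log Z(G)\to0\text{ in probability for }G\sim\mathcal G(n,d/n)\Big\}.$$

**Lemma 2.3.** *(a) If $d<d_c$, then $d\max(\theta,\theta^2)<1$, and w.h.p. $Z(G)\ge1/\log n$.*

*(b) For a soft anti-ferromagnet, the limit $\lim\frac1n\mathbf E\log Z(G)$ exists for every $d$, and it is negative if $d>d_c$.*

*Proof.* For $\theta<0$, $d_c$ is the condensation threshold determined in [14], and the claims are known. Below it, $\log Z(G)$ converges in distribution to a finite random variable ([12, Theorem 1.3] and [13, Theorem 1.3]). The bound $d_c\le\theta^{-2}$ is [12, eq. (1.7)] and [13, Theorem 2.6]. The limit in (b) exists by [15, Corollary 3.2], whose Poisson model differs from ours by $O(1)$ edges in expectation. Its sign is given by [12, eq. (1.6)].

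For $\theta>0$ we have $Z\ge1$. If $d\theta>1$, then $F\sim\mathcal G(n,d\theta/n)$ is supercritical. Hence (1) and Jensen's inequality give $\mathbf E\log Z\ge\mathbf E[\operatorname{cyc}(F)]\log q=\Omega(n)$. By (P1), $d_c\le1/\theta$. □

*Remark 2.1.* For the Ising model, $d_c=1/\max(\theta,\theta^2)$. For $\theta<0$, see [12, section 1.3]. For $\theta>0$, the expansion in even subgraphs bounds $Z$ by the product of $1+\theta^{|\mathcal C|}$ over all cycles $\mathcal C$. So $\mathbf E\log Z=O(1)$ when $d\theta<1$.

### 2.4 Silent pairs

Suppose we are given $s$ samples. A non-edge $uv$ is *silent* if $\psi_{uv}$ takes its maximum value in every sample. This means that $u$ and $v$ always agree if $\theta>0$, and never agree if $\theta<0$. For a silent pair, Bayes' rule gives
$$\frac{\mathbf P[G+uv\mid\text{samples}]}{\mathbf P[G\mid\text{samples}]}=\frac p{1-p}\Big(\frac{\max\psi}{\langle\psi_{uv}\rangle_G}\Big)^s\ge\frac dn.\tag{2}$$

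**Observation 2.4.** *If the sum of the ratios (2) over silent pairs tends to infinity in probability, then every estimator succeeds with probability $o(1)$. This holds, in particular, if w.h.p. there are $\Omega(n^{3/2})$ silent pairs.*

Indeed, for every $\varepsilon>0$, the true graph then has posterior probability at most $\varepsilon$ w.h.p. The event that an estimator is correct and its output has posterior probability at most $\varepsilon$ has probability at most $\varepsilon$.

## 3 Inference below the threshold

For a set $S$ of vertices, let $T_L(S)$ be the following subgraph of $G$. Its vertices are those within distance $L$ of $S$, and its edges are those with an end within distance $L-1$ of $S$. By (P2), for bounded $L$ and $|S|$, we may assume that each of its components has at most one cycle.

**Lemma 3.1 (Uniform locality).** *Let $d<d_c$. For all $r\ge1$ and $\varepsilon>0$ there is an $L\ge1$ such that the following holds w.h.p. For every set $S$ of at most $r$ vertices, the laws of $\sigma_S$ under $\mu_G$ and under $\mu_{T_L(S)}$ are within total variation distance $\varepsilon$.*

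We prove the lemma in appendix A. Here we use it to analyze two algorithms.

### 3.1 Soft constraints

We combine the separator test of [2] with the screening step of [10]. For a distribution $\nu$, vertices $u,v$, and a set $W$ containing neither, put
$$\Gamma_\nu(u,v\mid W)=\log\frac{\nu_{00}\,\nu_{11}}{\nu_{01}\,\nu_{10}},\qquad\nu_{ab}=\nu(\sigma_u=a,\ \sigma_v=b,\ \sigma_W\equiv0).$$
Let $\hat\Gamma$ be this quantity for the empirical distribution of the samples, and let $\gamma=\frac12|\beta|(1-\tanh(|\beta|/2))$. The algorithm is as follows.

- For each $u$, compute $N_u=\{v:|\hat\Gamma(u,v\mid\emptyset)|>2\gamma\}$.
- For each $u$ and each $v\in N_u$ with $v>u$:
  - Include $uv$ in $\hat G$ if $|\hat\Gamma(u,v\mid W)|>2\gamma$ for all $W\subseteq N_u\setminus\{v\}$ with $|W|\le2$.
- Return $\hat G$.

**Theorem 3.2.** *Consider a soft Potts model. There is a constant $C=C(q,\theta)$ such that for every $d<d_c$, given $s=\lceil C\log n\rceil$ samples, the algorithm w.h.p. returns $G$ in time $O(n^2\log n)$. Every estimator needs $\Omega(\log n)$ samples.*

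*Proof.* Let $|W|\le2$, $S=\{u,v\}\cup W$ and $T=T_L(S)$. Write $\Gamma_T$ for $\Gamma_{\mu_T}(u,v\mid W)$. By Observation 2.1, the law of $\sigma_S$ under $\mu_T$ comes from a model with at most 12 factors, each of which varies by a ratio of at most $e^{|\beta|}$. So every configuration on $S$ has probability at least $q^{-4}e^{-12|\beta|}$, whatever $L$ is. We apply Lemma 3.1 with $r=4$ and a small $\varepsilon=\varepsilon(q,\theta)$, followed by Hoeffding's inequality and a union bound. For $C$ large enough, w.h.p. $|\hat\Gamma-\Gamma_T|\le\gamma$ for all $u,v,W$.

Suppose that $uv\in G$. Then $\Gamma_T=2\beta+\Gamma_{T-uv}$, and $T-uv$ has at most one path from $u$ to $v$. If there is no such path, or if it meets $W$, then $\Gamma_{T-uv}=0$. Otherwise, the matrix $(\nu_{ab})$ for $T-uv$ is a product of at least two copies of the matrix $\psi$, interleaved with positive diagonal matrices. The matrix $\psi$ has diameter $2|\beta|$ in Hilbert's projective metric. By Birkhoff's theorem [6], it contracts this metric by the factor $\tanh(|\beta|/2)$, while diagonal matrices preserve it. Hence $|\Gamma_{T-uv}|\le2|\beta|\tanh(|\beta|/2)$. In all cases $|\Gamma_T|\ge4\gamma$. Therefore $N_u$ contains all neighbors of $u$, and every edge is accepted.

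Suppose that $uv\notin G$. There are at most two paths from $u$ to $v$ in $T_{L+1}(\{u,v\})$. Let $W\subseteq N_u$ consist of the neighbors of $u$ on them. Since $T_L(S)\subseteq T_{L+1}(\{u,v\})$, the set $W$ separates $u$ from $v$ in $T$. So $\Gamma_T=0$, and $uv$ is rejected.

If $u$ and $v$ are at distance more than $2L$, then $\Gamma_T=0$ already for $W=\emptyset$. Hence $|N_u|\le\log n$ by (P2). The two steps take time $O(n^2s)$ and $O(ns\log^3n)$ respectively.

The lower bound is the counting argument of [2, 10]. A deterministic estimator has at most $q^{ns}$ outputs. W.h.p. $G$ has at least $dn/4$ edges, and each such graph has probability at most $(d/n)^{dn/4}$. □

### 3.2 Colorings

For colorings we use the rule of [7, 9, 21]: include $uv$ in $\hat G$ exactly when no sample gives $u$ and $v$ the same color. Let $s^*=2\log n/\log\frac q{q-1}$.

**Theorem 3.3.** *Consider proper $q$-colorings with $q\ge3$ and $d<d_c$, and fix $\eta>0$. If $s\ge(1+\eta)s^*$, the above rule returns $G$ w.h.p. If $s\le(1-\eta)s^*$, every estimator succeeds with probability $o(1)$.*

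*Proof.* Let $uv$ be a non-edge and $T=T_L(\{u,v\})$. Write $\pi=\mu_T(\sigma_u=\sigma_v)=(1+(q-1)\rho)/q$. By the symmetry of the colors, $\rho$ is multiplicative over blocks in series, and blocks not lying between $u$ and $v$ do not affect it. There are three cases.

1. If $u$ and $v$ lie in different components of $T$, then $\pi=1/q$.
2. If they are joined by a unique path, of length $t\ge2$, then $\rho=\theta^t\ge\theta^3$. So $\pi\ge3/(4q)$. By (P2) there are at most $n\log n$ such pairs.
3. Otherwise a cycle lies between them, and by (P2) there are at most $\log^3n$ such pairs. We claim that $\pi\ge4/(9q)$.

To check the claim, note that an arc of length $t$ weights equal ends relative to unequal ends by $w_t=(1+(q-1)\theta^t)/(1-\theta^t)$. Here $w_1=0$, and $w_t\in[2/3,2]$ for $t\ge2$. Let $w$ be the product of the weights of the two arcs. If $u$ and $v$ both lie on the cycle, then $w\ge4/9$ and $\pi=w/(w+q-1)\ge4/(9q)$. If not, the cycle contributes the factor $(w-1)/(w+q-1)\in[-\frac12,\frac12]$ to $\rho$, and at least one further edge contributes $\theta$. So $\pi\ge1/(2q)$.

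By Lemma 3.1, for a typical $G$ the expected number of non-edges in $\hat G$ is at most
$$n^2\Big(1-\frac1q+\varepsilon\Big)^s+n\log n\,\Big(1-\frac3{4q}+\varepsilon\Big)^s+\log^3n\,\Big(1-\frac4{9q}+\varepsilon\Big)^s .$$
Since $(1-\frac3{4q})^2<1-\frac1q$, this is $o(1)$ when $s\ge(1+\eta)s^*$ and $\varepsilon$ is small. The rule never omits an edge, so the first claim follows.

For the second claim, w.h.p. $G$ has $\Omega(n)$ isolated vertices. Each pair of them is silent with probability $(1-1/q)^s\ge n^{-2+2\eta}$, and these events are pairwise independent. By Chebyshev's inequality, w.h.p. $\Omega(n^2(1-1/q)^s)$ such pairs are silent. For each of them the ratio (2) is at least $(d/n)(1-1/q)^{-s}$. The sum of the ratios is $\Omega(n)$, so Observation 2.4 applies. □

## 4 Inference above the threshold

### 4.1 The ferromagnet

**Theorem 4.1.** *Let $\theta>0$ and $d>d_c$. There is a $c>0$ such that for $s\le\exp(c\log n/\log\log n)$, the success probability of every estimator tends to 0 along an infinite sequence of values of $n$. If $d\theta>1$, it tends to 0 along all $n$.*

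Up to the constant $c$, this matches the upper bound of [18].

*Proof.* Fix $d_c<d'<d''<d$, with $d'\theta>1$ if $d\theta>1$. There is a $b>0$ such that $\mathbf E\log Z\ge3bm$ on $\mathcal G(m,d'/m)$ for infinitely many $m$. By the proof of Lemma 2.3, this holds for all large $m$ if $d'\theta>1$. Take $n$ such that $m=\lfloor nd''/d\rfloor$ is one of these values, and let $G_0$ be the subgraph induced on the first $m$ vertices. By monotonicity and (P1), w.h.p. $Z(G_0)\ge e^{2bm}$.

Suppose that all components of $F\subseteq G_0$ have at most $\gamma m$ vertices. By (P3), a component with $k$ vertices has cycle rank at most $\varepsilon k+1$. By (P2), at most $\varepsilon m+\log n$ components contain a cycle. For small $\varepsilon$ and $\gamma$ we get $q^{\operatorname{cyc}(F)}\le e^{bm}$. Hence, by (1), a sample from $\phi_{G_0}$ has a component with more than $\gamma m$ vertices, except with probability $e^{-bm}$.

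Let $\Delta=\lfloor\log n/(5\log\log n)\rfloor$. Call a vertex outside $G_0$ a *hub* if it has exactly $\Delta$ neighbors in $G_0$. Vertices are hubs independently with probability $n^{-1/5+o(1)}$, so w.h.p. there are at least $n^{3/4}$ hubs. Condition on $G_0$ and on the set of hubs. The neighbors of each hub in $G_0$ then form a uniform $\Delta$-set. Two hubs have the same spin if both keep an edge to the largest component. The domination stated in section 2.1 therefore gives, for hubs $u$ and $v$,
$$\mathbf E\,\mu_G(\sigma_u\ne\sigma_v)\le e^{-bm}+2(1-\gamma\theta)^\Delta .$$
If $s\le(1-\gamma\theta)^{-\Delta/2}$, Markov's inequality shows that w.h.p. at least half of the pairs of hubs agree in all samples. Only $O(n)$ of these pairs are edges. So there are $\Omega(n^{3/2})$ silent pairs, and Observation 2.4 applies. □

### 4.2 The anti-ferromagnet

**Theorem 4.2.** *Consider a soft anti-ferromagnet with $d>d_c$. There is a $c=c(q,\theta,d)>0$ such that for $s\le(\log n)^{1+c}$, every estimator succeeds with probability $o(1)$.*

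Here there is no single ordered state for the hubs to follow. All we use about the condensed phase is that nearly every sample has a noticeable overlap with other samples. Let $g_G(\sigma)$ be the mean of $B(\sigma,\tau)$ over $\tau\sim\mu_G$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.2, there are $\kappa\in(0,1]$ and $C$ such that $\mathbf E\,\mu_G(g_G\le\eta)\le C\eta^\kappa$ for all $\eta\ge1/n$.*

The proof is in appendix B. We use the lemma to build a weighted magnetization that is rarely close to zero. We then find many vertices whose spins follow this magnetization, and many whose spins oppose it. Throughout, we set
$$K=\lfloor(\log n)^{1/30}\rfloor,\qquad k=K^2,\qquad h=K^5,\qquad\Delta=h^5 .$$

Given $G$, draw *reference samples* $\boldsymbol\tau=(\tau^1,\dots,\tau^k)$ from $\mu_G$, independently of the data. Also draw independent uniform variables $\xi_{i,b}\in[0,1]$ for $i\le k$ and $b\in\mathbb Z_q$. Define
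$$w(x)=1+\frac1k\sum_{i=1}^k\xi_{i,\tau^i_x}\in[1,2],\qquad M(\sigma)_a=\frac{\sum_xw(x)\chi(a,\sigma_x)}{\sum_xw(x)} .$$
The coordinates of $M\in\mathbb R^q$ sum to zero. We write $\|\cdot\|$ for the maximum norm.

**Lemma 4.4.** *W.h.p. over $(G,\boldsymbol\tau,\xi)$, we have $\mu_G(\|M\|\le K^{-4})\le K^{-\kappa/2}$.*

*Proof.* Fix $G$ and $\sigma$ with $g_G(\sigma)>1/K$. Each $\tau^i$ satisfies $B(\sigma,\tau^i)\ge1/(2K)$ with probability at least $1/(2q^2K)$. So some $i$ does, except with probability $e^{-cK}$. For this $i$, let $m_{ab}=\frac1n\sum_{x:\tau^i_x=b}\chi(a,\sigma_x)$. For $j_1\ne0$ we have $R_j=\frac1q\sum_{a,b}\omega^{j_1a+j_2b}m_{ab}$. Hence $|m_{ab}|\ge cK^{-1/2}$ for some $a,b$.

The quantity $\frac1n\sum_xw(x)\chi(a,\sigma_x)$ is affine in $\xi_{i,b}$, with slope $m_{ab}/k$. It therefore lies in $[-2K^{-4},2K^{-4}]$ with probability $O(K^{-3/2})$. Together with Lemma 4.3, this gives $\mathbf E\,\mu_G(\|M\|\le K^{-4})=O(K^{-\kappa})$. Now apply Markov's inequality. □

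**Definition 4.1 (Spider).** A *$t$-spider* in $G$ consists of a vertex of degree $\Delta$, called its *center*, and $\Delta$ paths of length $t$ that start there and are otherwise disjoint. The inner vertices of these paths must have degree 2 in $G$. Their far ends are the *feet*, and the remaining vertices form the *body*.

Choose two consecutive integers $t$ with $h\le\Delta|\theta|^t\le h/\theta^2$. Both are $\Theta(\log K)$, and we only consider spiders with these two lengths. For a $\Delta$-tuple $X$ of vertices, let $M_X(\sigma)_a=\frac1\Delta\sum_{x\in X}\chi(a,\sigma_x)$. Consider a spider with feet $X$, and fix the spins outside its body. By Observation 2.1, the weight of spin $a$ at its center is
$$\prod_{x\in X}\big(1+\theta^t\chi(a,\sigma_x)\big)=\exp\big(\Delta\theta^tM_X(\sigma)_a+o(1)\big),\tag{3}$$
because $\Delta\theta^{2t}=O(h^2/\Delta)$. Thus the center follows $M_X$ when $t$ is even and opposes it when $t$ is odd.

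Given $w$, call $X$ *$j$-accurate in $G$* if
$$\mu_G\big(\|M_X-M\|>j/h\big)\le e^{-h^2/j}.$$
By (3), inserting or deleting the edges of a spider changes the law of the spins outside its body by a factor of at most $e^{Ch}$. The spins in the body affect $M$ by only $O(\Delta t/n)$. For large $n$ and $j\in\{1,2\}$, a $j$-accurate tuple that avoids the body is therefore $(j+1)$-accurate after such a change.

**Lemma 4.5.** *W.h.p., for both values of $t$, $G$ contains at least $n^{0.9}$ $t$-spiders with 3-accurate feet.*

*Proof.* We use a switching argument. Fix $t$ and $\xi$. Call $(G,\boldsymbol\tau)$ *bad* if it has fewer such spiders, although $G$ has maximum degree at most $\log n$ and at least $e^{-d}n/2$ isolated vertices. The last two conditions hold w.h.p., so it suffices to show that $\mathbf P[\text{bad}]=o(1)$.

A *switching* of a bad pair inserts a $t$-spider whose feet are 1-accurate in $G$ and whose body consists of isolated vertices of $G$. It leaves $\boldsymbol\tau$, and hence $w$, unchanged.

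To count switchings, draw the entries of $X$ independently with probabilities proportional to $w$. For each $\sigma$, Hoeffding's inequality gives $\mathbf P[\|M_X-M\|>1/h]\le2qe^{-2h^3/q^2}$. By Markov's inequality, with probability at least $1/2$ the tuple $X$ is 1-accurate and has distinct entries. So there are at least $\frac12(n/2)^\Delta$ such tuples, and at least
$$\frac1{2\,\Delta!}\Big(\frac n2\Big)^\Delta(cn)^{1+\Delta(t-1)}$$
switchings. Each of them multiplies the probability of $(G,\boldsymbol\tau)$ by at least $(pe^{-k|\beta|})^{\Delta t}$. Now $k\Delta t+\Delta\log\Delta=o(\log n)$. So the probabilities of the resulting pairs, summed over all switchings of all bad pairs, add up to at least $n^{1-o(1)}\mathbf P[\text{bad}]$.

We next bound how often a pair $(G^+,\boldsymbol\tau)$ is counted. Suppose it arises by inserting $S_0$ into a bad $(G_0,\boldsymbol\tau)$. Any other switching that produces it inserts a spider $S$ whose feet are 2-accurate in $G^+$. If $S$ is vertex-disjoint from $S_0$, then $S$ is a spider of $G_0$ with 3-accurate feet, and there are fewer than $n^{0.9}$ of these.

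It remains to count the spiders that meet $S_0$. A vertex of degree $D$ lies in at most $D+1$ $t$-spiders. Indeed, the center is either the vertex itself, or the first vertex of degree other than 2 that is reached along one of its edges. So only $(\log n)^{O(1)}$ spiders meet $S_0$. It follows that $n^{1-o(1)}\mathbf P[\text{bad}]\le2n^{0.9}$. □

*Proof of Theorem 4.2.* Fix $(G,\boldsymbol\tau,\xi)$ satisfying Lemmas 4.4 and 4.5, with maximum degree at most $\log n$. Each spider meets $(\log n)^{O(1)}$ others. So we can choose $m=\lfloor n^{0.8}\rfloor$ spiders with even $t$ and $m$ with odd $t$, all vertex-disjoint and with 3-accurate feet. Given the spins outside their bodies, their centers are independent.

Let $u$ be the center of an even spider and $v$ the center of an odd one. They are not adjacent. Let $\pi_{uv}(\sigma)$ be the conditional probability that $\sigma_u\ne\sigma_v$, given the spins outside the bodies. By (3), we always have $\pi_{uv}\ge e^{-Ch}$.

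Suppose now that $\|M_X-M\|\le3/h$ for the feet of both spiders. By (3), the conditional probabilities that $u$ and $v$ take spin $a$ are at most
$$Ce^{-h(\max M-M_a)}\quad\text{and}\quad Ce^{-h(M_a-\min M)}$$
respectively. Since $\max M-\min M\ge\|M\|$, we get $1-\pi_{uv}\le Ce^{-h\|M\|}$. We also have $\pi_{uv}\ge c$, by giving $u$ a spin that maximizes $M$ and giving $v$ a different spin that minimizes it. Hence $-\log\pi_{uv}\le Ce^{-h\|M\|}$ in this case. Altogether,
$$\langle-\log\pi_{uv}\rangle_G\le Ce^{-K}+CK^{-\kappa/2}+Che^{-h^2/3}=O\big((\log n)^{-\kappa/60}\big).$$

Let $s\le(\log n)^{1+\kappa/100}$, and let $\sigma^1,\dots,\sigma^s$ be the data. Then $-\sum_i\log\pi_{uv}(\sigma^i)$ has mean $o(\log n)$. By Markov's inequality, w.h.p. at least half of the $m^2$ pairs satisfy $\prod_i\pi_{uv}(\sigma^i)\ge n^{-0.1}$.

Condition on the spins outside the bodies in all samples. The number of silent pairs $uv$ now has mean $\Omega(n^{1.5})$. Its variance is at most $2m^3\le2n^{2.4}$, because disjoint pairs are independent. So w.h.p. there are $\Omega(n^{3/2})$ silent pairs, and Observation 2.4 applies. □

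## 5 Future Work

The first open problem is to extend Theorem 4.2 to proper colorings. Our proof uses the fact that one edge changes the Gibbs measure by a bounded factor, and this fails at zero temperature. The second is to find the true sample complexity in the condensed phase, which we have only placed between $(\log n)^{1+c}$ and $n^{O(1/\log\log n)}$. For large $q$ and $d$ just above $d_c$, we expect it to be a power of $\log n$ determined by the distribution of cluster weights. The critical case $d=d_c$ also remains open.

## A Proof of Lemma 3.1

We first show that overlaps are polynomially small, with a failure probability that allows a union bound over $S$. We then deduce that all but a bounded number of the spins on the boundary of $T_L(S)$ can be treated as independent and uniform. The few exceptions are too far from $S$ to matter.

In Lemmas A.1–A.3, $G\sim\mathcal G(n,p)$ for an arbitrary sequence $p$ with $np\to d<d_c$. The lemmas therefore apply uniformly after $o(\log n)$ vertices are deleted. For an event $\mathcal A$ concerning $k$ configurations, let
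$$Z_k(G;\mathcal A)=\operatorname{Av}\Big[\mathbf 1_{\mathcal A}\prod_{i\le k}\psi_G(\sigma^i)\Big].$$

For $\theta<0$, the next lemma is a variant of the exponential overlap bound of Li, Shao, Shi and Yang [19] for the planted model (see also [4]). We give a proof by sprinkling that covers all our cases.

**Lemma A.1.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for large $n$, $Z_2(G;Q\ge\varepsilon)\le e^{-cn}$ with probability at least $1-e^{-cn}$.*

*Proof.* Fix $d<d'<d_c$ and let $\delta=d'-d$. Take an independent $H\sim\mathcal G(n,p')$ such that $G\cup H\sim\mathcal G(n,d'/n)$. Then $np'\to\delta$. We write $G+H$ for the union with multiplicities.

*The case $\theta>0$.* The graphs $G$ and $H$ share $O(1)$ edges in expectation. So monotonicity, the definition of $d_c$ and (P1) give $\mathbf E\log Z(G+H)=o(n)$.

Fix $\alpha>0$ with $4q^2\alpha^2<\varepsilon$. Call $F\subseteq G$ *coarse* if the set $U$ of vertices in components of size more than $L$ satisfies $|U|\ge\alpha n$. Let $Z^*(G)$ be the contribution of coarse sets to (1). Adding $m$ edges inside $U$ raises $\operatorname{cyc}(F)$ by at least $m-n/L$. Jensen's inequality therefore gives
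$$\mathbf E_H\log Z(G+H)\ge\log Z^*(G)+\Big(\theta p'\binom{\alpha n}2-\frac nL\Big)\log q .$$
For large $L$, the last term is at least $2\gamma n$ for some $\gamma>0$. By (P1), the left side is at most $\gamma n$ except with exponentially small probability. Since $Z\ge1$, we then have $\phi_G(\text{coarse})\le e^{-\gamma n}$.

Generate $\sigma$ from a set $F$ that is not coarse, and fix $\tau$ and $j$ with $j_1\ne0$. The large components contribute at most $\alpha$ to $|R_j|$. The others contribute independent centered terms of size at most $L/n$. By Hoeffding's inequality, $|R_j|\le2\alpha$ except with exponentially small probability. The case $j_2\ne0$ is symmetric, so $\mu_G^{\otimes2}(Q\ge\varepsilon)\le e^{-c_1n}$ for some $c_1>0$. Finally, (P1) gives $Z(G)\le e^{c_1n/4}$ except with exponentially small probability.

*The case $\theta<0$.* For every fixed $\theta'\in[\theta,0)$ and every $\sigma$,
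$$\mathbf E\prod_{xy\in G}(1+\theta'\chi_{xy})\le\exp\Big(p\theta'\sum_{x<y}\chi_{xy}\Big)\le Ce^{-cnQ(\sigma)},\tag{4}$$
and the same holds for $H$. Put $\zeta=\theta^2\varepsilon/8$ and $\gamma=\delta\zeta\theta^2\varepsilon/20$. Choose $\alpha>0$ with $d'|\log(1-\alpha)|\le\gamma$, and define
$$Y=\log\operatorname{Av}_\tau\prod_{xy\in G}\big(1+(1-\alpha)\theta\chi_{xy}(\tau)\big)\prod_{xy\in H}\big(1+\zeta\theta\chi_{xy}(\tau)\big).$$
One edge changes $Y$ by $O(1)$, even for colorings. By (4), $\mathbf Ee^Y\le C$.

Let $\mathbf P_\sigma$ be the law of $(G,H)$ reweighted by $\psi_{G+H}(\sigma)$. Under it, the edges remain independent, and their probabilities are multiplied by $(1+O(1/n))\psi_{xy}(\sigma)$. We first bound $\mathbf E_\sigma Y$.

Under $\mathbf P$, the graphs $G$ and $H$ are edge-disjoint with probability bounded away from zero. Also, w.h.p. $Z(G\cup H)\ge1/n$ and $Y\le\log n$. Hence
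$$\operatorname{Av}_\sigma\mathbf E\big[\psi_{G+H}(\sigma)\mathbf 1[Y\le\log n]\big]\ge c/n .$$
By (4), some $\sigma_0$ with $Q(\sigma_0)\le n^{-1/2}$ has $\mathbf P_{\sigma_0}[Y\le\log n]\ge c/n$. By (P1), $\mathbf E_{\sigma_0}Y\le o(n)$. Now $\mathbf E_\sigma Y$ is invariant under permutations of the vertices, and it changes by $O(1)$ when one spin of $\sigma$ changes. So there is a $b\in(0,\theta^2\varepsilon/12]$ such that $\mathbf E_\sigma Y\le\gamma n$ whenever $Q(\sigma)\le b$. For such $\sigma$, (P1) gives
$$\mathbf P_\sigma[Y\ge2\gamma n]\le e^{-cn}.\tag{5}$$

Fix such a $\sigma$, and let
$$W_\sigma(G)=\operatorname{Av}_\tau\psi_G(\tau)\mathbf 1[Q(\sigma,\tau)\ge\varepsilon,\ Q(\tau)\le b].$$
Suppose that $W_\sigma(G)\ge e^{-\gamma n}$ and $|G|\le d'n$. Let $\nu$ be the distribution on $\tau$ proportional to the terms of $W_\sigma$. Since $1+(1-\alpha)\theta\chi\ge(1-\alpha)\psi$, Jensen's inequality gives
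$$Y\ge-2\gamma n+\sum_{xy\in H}\mathbf E_\nu\log\big(1+\zeta\theta\chi_{xy}(\tau)\big).$$
We have $|\theta\chi|\le1$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. So, given $G$, the $\mathbf P_\sigma$-mean of the sum is at least
$$\frac{\delta n}2\,\mathbf E_\nu\big[\zeta\theta Q(\tau)+\zeta\theta^2B(\sigma,\tau)-2\zeta^2\big]-o(n)\ \ge\ \frac{\delta\zeta n}2(\theta^2\varepsilon-3b-2\zeta)-o(n)\ \ge\ 5\gamma n-o(n).$$
Its variance is $O(n)$, so $Y\ge2\gamma n$ with conditional probability at least $1/2$. By (5) and a Chernoff bound for $|G|$, we obtain $\mathbf P_\sigma[W_\sigma\ge e^{-\gamma n}]\le e^{-cn}$.

Finally, since $W_\sigma\le Z$,
$$Z_2(G;Q\ge\varepsilon)\le Z(G)\Big(2Z_1(G;Q>b)+e^{-\gamma n}+\operatorname{Av}_\sigma\psi_G(\sigma)\mathbf 1\big[Q(\sigma)\le b,\ W_\sigma\ge e^{-\gamma n}\big]\Big).$$
By (4) and the bound just proved, the first factor has mean $O(1)$ and the second has exponentially small mean. We apply Markov's inequality to each. □

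**Lemma A.2.** *For every $k$ there are $\varepsilon_k,c,C>0$ such that $\mathbf EZ_k(G;\,y\le Q\le\varepsilon_k)\le Ce^{-cny}$ for all $y\in[0,\varepsilon_k]$.*

*Proof.* By Lemma 2.3 we can choose $d\max(\theta,\theta^2)<\lambda<\lambda'<1$. Let $|j|$ be the number of nonzero entries of $j$. Expanding each $\psi$ in characters gives
$$\mathbf E\prod_i\psi_G(\sigma^i)\le\exp\Big(p\sum_{u<v}\Big(\prod_i\psi_{uv}(\sigma^i)-1\Big)\Big)\le C\exp\Big(\frac{pn^2}2\sum_{j\ne0}\theta^{|j|}|R_j|^2\Big)\le Ce^{\lambda nQ/2}.$$
Under the uniform measure, $Q$ is the squared norm of an average of $n$ independent, bounded, centered real vectors with identity covariance. To see this, replace the nontrivial characters by a real orthonormal basis of their span. Apply Bernstein's inequality in each direction of a fine finite net of the sphere. For small $\varepsilon_k$, this gives $\operatorname{Av}\mathbf 1[Q\ge y]\le Ce^{-\lambda'ny/2}$ for $y\le\varepsilon_k$. Summing over intervals of values of $Q$ of length $1/n$ proves the lemma. □

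Call a graph on $n$ vertices *good* if
$$\mu_G^{\otimes2}(Q>n^{-1/2})\le e^{-n^{1/3}}\qquad\text{and}\qquad Z(G)\le n^{1/100}.$$

**Lemma A.3.** *For every $A$, we have $\mathbf P[Z(G)\ge n^{-2}\text{ and }G\text{ is not good}]=O(n^{-A})$.*

*Proof.* By Lemmas A.1 and A.2 and Markov's inequality, $Z_2(G;Q>n^{-1/2})\le e^{-c\sqrt n}$ except with probability $e^{-c\sqrt n}$. When $Z\ge n^{-2}$, this gives the first condition.

Assume that the first condition holds, and fix $k$. For $j\in\mathbb Z_q^k$ with $j_i\ne0$, the Cauchy–Schwarz inequality gives
$$\langle|R_j|^2\rangle\le\frac1{n^2}\sum_{x,y}\big|\langle\omega^{j_i(\sigma_x-\sigma_y)}\rangle\big|\le\langle B\rangle^{1/2}=o(1).$$
Hence $Z(G)^k\le2Z_k(G;Q\le\varepsilon_k)$. The right side has bounded mean by Lemma A.2. So the probability that the first condition holds and the second fails is $O(n^{-k/100})$, and $k$ is arbitrary. □

Call a nonempty set $J$ of vertices *heavy* if $|\langle\prod_{x\in J}\omega^{j_x\sigma_x}\rangle_G|>n^{-1/20}$ for some choice of nonzero $j_x$.

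**Lemma A.4.** *Let $G$ be good, and let $X$ be a uniformly random set of $\ell=o(\log n)$ vertices. Let $U$ be the union of the heavy subsets of $X$. For every fixed integer $A\ge1$, $\mathbf P[|U|\ge A]\le n^{-A/8+o(1)}$.*

*Proof.* At the cost of a factor 2, we may take the elements $x_1,\dots,x_\ell$ to be independent. Let $\emptyset\ne J'\subseteq J\subseteq[\ell]$, and condition on all $x_i$ with $i\notin J'$. By Observation 2.2 and Markov's inequality, the vertices indexed by $J$ form a heavy set with probability at most
$$q^\ell n^{1/10}\big(n^{-|J'|/4}+e^{-n^{1/3}}\big)\le n^{-|J'|/8}.$$
If $|U|\ge A$, there is a sequence of at most $A$ heavy index sets that covers at least $A$ indices, and in which each set contains a new index. Take $J'$ to be the new indices of each set in turn. This shows that a given sequence occurs with probability at most $n^{-A/8}$. There are at most $A2^{A\ell}=n^{o(1)}$ sequences. □

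*Proof of Lemma 3.1.* Fix $S$ and write $T=T_L(S)$. Let $I$ be the set of vertices at distance less than $L$ from $S$, and let $X$ be the set of those at distance exactly $L$. Put $G'=G-I$. Exploring $T$ reveals only pairs that meet $I$. So, given $I$ and $|X|$, we have $G'\sim\mathcal G(n-|I|,d/n)$, and $X$ is an independent uniform subset of its vertices.

By (P2), there is an $\ell=o(\log n)$ such that w.h.p. every such $T$ has at most $\ell$ vertices and at most $\ell$ edges. By Lemma 2.3, w.h.p. $Z(G)\ge1/\log n$. Since $\psi\le q$, these two events imply that $Z(G')\ge q^{-\ell}Z(G)\ge1/n$ for all $S$ at once.

Take $A=8(r+1)$, and apply Lemmas A.3 and A.4 with a union bound over $S$. W.h.p., for every $S$, the graph $G'$ is good, and the union $U$ of the subsets of $X$ that are heavy in $G'$ has fewer than $A$ elements.

Let $\rho_X$ and $\rho_U$ be the densities, relative to the uniform measure, of the marginals of $\mu_{G'}$ on $X$ and on $U$. The difference $\rho_X-\rho_U$ consists of the Fourier terms whose support is not contained in $U$. None of these supports is heavy, so $|\rho_X-\rho_U|\le2q^\ell n^{-1/20}$. Under $\mu_G$, the spins of $T$ have density
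$$\frac{Z(G')}{Z(G)}\,\psi_T(\sigma)\,\rho_X(\sigma_X).$$
Replacing $\rho_X$ by $\rho_U$ changes this density pointwise by at most $2q^{2\ell}n^{1/100-1/20}\log n=o(1)$. It therefore suffices to compare the laws of $\sigma_S$ under the weights $\psi_T\rho_U$ and $\psi_T$.

Apply Observation 2.1 with $D=S\cup U$. For both weights, this reduces $T$ to at most $N=3(r+A)$ paths, where a path of length $t$ contributes the factor $1+\theta^t\chi$. Delete the paths of length at least $L/N$. Each weight changes by a factor between $(1-q|\theta|^{L/N})^N$ and $(1+q|\theta|^{L/N})^N$. As $N$ does not depend on $L$, both laws move by less than $\varepsilon/3$ when $L$ is large.

The remaining paths have total length less than $L$, so they do not connect $S$ to $U$. After the deletion, the law of $\sigma_S$ is therefore the same with and without the factor $\rho_U$. □

## B Proof of Lemma 4.3

We study the energy
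$$\mathcal E(\sigma)=\frac1n\frac{\partial}{\partial\theta}\log\psi_G(\sigma)=\frac1n\sum_{xy\in G}\frac{\chi_{xy}}{\psi_{xy}}.$$
We show that almost every sample has energy bounded away from zero, while samples with small $g_G$ have energy close to zero on average. Both steps use the following identity. For any function $\varphi_G(\sigma)$, removing the edge $xy$ from the term in which it appears gives
$$\mathbf E\langle\varphi_G\,\mathcal E\rangle_G=\frac p{n(1-p)}\sum_{x<y}\mathbf E\left[\mathbf 1[xy\notin G]\,\frac{\langle\varphi_{G+xy}\,\chi_{xy}\rangle_G}{1+\theta\langle\chi_{xy}\rangle_G}\right].\tag{6}$$
Since the model is soft, the denominators lie in $[c,2]$.

**Lemma B.1.** *There are $b,c>0$ such that $\mathbf E\,\mu_G(\mathcal E\le b)\le e^{-cn}$ for large $n$.*

*Proof.* We let the parameter $\theta'$ of the model vary in a short interval $[\theta-\delta_0,\theta]$ of soft values. All constants are uniform on this interval. Let $\Phi_n(\theta')=\mathbf E\log Z(G)$ and $f=\lim\Phi_n/n$. The function $f$ is Lipschitz, and $f(\theta)<0$ by Lemma 2.3. So we may assume that $f\le f(\theta)/2$ on the interval. Put
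$$a_n(\theta')=\mathbf E\langle B\rangle=\frac1{n^2}\sum_{x,y}\mathbf E\langle\chi_{xy}\rangle^2 .$$

For $z\in[-1,q-1]$ we have $z/(1+\theta'z)\ge z+|\theta'|z^2/2$. We also have $\sum_{x,y}\chi_{xy}\ge0$. So (6) with $\varphi=1$ gives
$$\Phi_n'/n\ge ca_n-O(1/n).\tag{7}$$

We next compare consecutive sizes, as in the scheme of Aizenman, Sims and Starr [1]. Let $G^-\sim\mathcal G(n,d/(n+1))$. Its law is within total variation distance $o(1)$ of $\mathcal G(n,d/n)$. We obtain $\mathcal G(n+1,d/(n+1))$ from it by adding a vertex with $m$ neighbors, and we obtain $\mathcal G(n,d/n)$ by adding $m$ edges. In both cases the random number $m$ has bounded exponential moments of every order, given $G^-$. The attachment points can be coupled with independent uniform vertices, except with probability $o(1)$.

In both cases $Z$ is multiplied by $\langle\Psi\rangle_{G^-}$. Here $\Psi$ is a function of at most $2m$ spins, with uniform average 1 and with $C^{-m}\le\Psi\le C^m$. In particular, $|\log\langle\Psi\rangle|\le C^m|\langle\Psi\rangle-1|$. Expand $\Psi$ in characters. By Observation 2.2, the Gibbs mean of each nontrivial character has expected absolute value at most $\langle B\rangle^{1/4}$. Hence
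$$|\Phi_{n+1}-\Phi_n|\le Ca_n^{1/4}+o(1).$$
Summing over $n\le N$ and using Jensen's inequality, we get
$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}a_n(\theta')\ge c\,f(\theta')^4 .$$
Now integrate (7) over $[\theta-\delta,\theta]$, average over $n\le N$, and apply Fatou's lemma. This gives a $b>0$ such that
$$f(\theta)-f(\theta-\delta)\ge4b\delta\qquad\text{for all }0<\delta\le\delta_0.\tag{8}$$

When $|G|\le dn$, Taylor's theorem gives
$$\frac{Z_{\theta-\delta}(G)}{Z_\theta(G)}=\Big\langle\prod_{xy\in G}\Big(1-\delta\frac{\chi_{xy}}{\psi_{xy}}\Big)\Big\rangle_G\ge\mu_G(\mathcal E\le b)\,e^{-b\delta n-C\delta^2n}.$$
Fix $\delta$ with $C\delta\le b$. By (8) and (P1), except with exponentially small probability, $|G|\le dn$ and the left side is at most $e^{-3b\delta n}$. In that case $\mu_G(\mathcal E\le b)\le e^{-b\delta n}$. □

*Proof of Lemma 4.3.* Let $P(\eta)=\mathbf E\,\mu_G(g_G\le\eta)$ and $\Lambda=e^{|\beta|}$. Adding an edge changes $\mu_G$ pointwise by a factor between $\Lambda^{-1}$ and $\Lambda$. Since $B\ge0$, the same is true of $g_G$.

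Fix an integer $J$. Let $\varphi_G$ equal 1 where $g_G\le\eta$, equal 0 where $g_G\ge\Lambda^J\eta$, and be linear in $\log g_G$ in between. Then
$$|\varphi_{G+xy}-\varphi_G|\le\frac1J\,\mathbf 1[g_G\le\Lambda^{J+1}\eta].$$
Moreover,
$$\frac1{n^2}\sum_{x,y}\langle\varphi_G\chi_{xy}\rangle^2=\big\langle\varphi_G(\sigma)\varphi_G(\tau)B(\sigma,\tau)\big\rangle\le\langle\varphi_Gg_G\rangle\le\Lambda^J\eta .$$
These two estimates and the Cauchy–Schwarz inequality bound the right side of (6) from above. Lemma B.1, together with the trivial bound $|\mathcal E|\le Cn$, bounds the left side from below. We obtain
$$bP(\eta)\le\frac CJ\,P(\Lambda^{J+1}\eta)+C\sqrt{\Lambda^J\eta}+e^{-cn},$$
where $C$ does not depend on $J$.

Choose $J\ge2C/b$ and put $D=\Lambda^{J+1}$. For all $\eta\ge1/n$,
$$P(\eta)\le\tfrac12P(D\eta)+C'\sqrt\eta .$$
Iterating $i$ times gives $P(\eta)\le2^{-i}+2C'\sqrt{D^i\eta}$. For $\eta\le1$ we take $i=\lfloor\log(1/\eta)/(2\log D)\rfloor$. This yields $P(\eta)=O(\eta^\kappa)$ with $\kappa=\min\big(\frac14,\frac{\log2}{2\log D}\big)$. □
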